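# Stabilizing network bargaining games by blocking players greedily

Claude

*Autonomous unpublished manuscript*

**Abstract** A cooperative matching game or network bargaining game with unit-value deals has a stable outcome exactly when its graph is *stable*, meaning that no edge joins two vertices that are each exposed by some maximum matching. Ahmadian, Hosseinzadeh and Sanità proved that a smallest set of vertices whose deletion makes a graph stable can be found in polynomial time, and that deleting any minimal such set preserves the matching number. We give a short proof of both statements from a single exchange along an alternating path. It uses no Edmonds–Gallai decomposition, odd cycles or linear programming, and it shows that greedy deletion is optimal in any order. The same method solves the variant with a prescribed maximum matching, and recovers their approximation factors for the two general problems with non-negative vertex weights. Only the minimum-weight problem needs a fact about the Edmonds–Gallai decomposition.

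**Mathematics Subject Classification** 05B35 · 05C70 · 05C85 · 68W25 · 91A12

## 1 Introduction

In many games played on a network, the existence of an outcome acceptable to all players is a property of the underlying graph. This is so for the *cooperative matching games* of Shapley and Shubik [13] and the *network bargaining games* of Kleinberg and Tardos [9]. In the unit-value versions considered here, the players are the vertices of a finite simple graph $G=(V,E)$, each edge is a possible deal, and a player can take part in at most one deal. Together the players can earn $\nu(G)$, the size of a maximum matching. An outcome is stable if the earnings are divided so that nobody gains by deviating.

A vertex is *inessential* if some maximum matching *exposes* it, that is, has no edge incident to it. The graph is *stable* if no two inessential vertices are adjacent. Both games have a stable outcome precisely when $G$ is stable (see [1, 9]). Equivalently, $\nu(G)$ equals the fractional matching number, although we will not use this.

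When $G$ is not stable, one may block some of the players. Write $G\setminus S$ for the subgraph induced by $V\setminus S$, and call $S$ a *vertex-stabilizer* if $G\setminus S$ is stable.

**Vertex-stabilizer problem:** *Compute a vertex-stabilizer of $G$ with as few vertices as possible.*

Ahmadian, Hosseinzadeh and Sanità [1] solved this problem with a combinatorial polynomial-time algorithm. The purpose of this paper is to give a simpler proof of their theorem.

**Our results and techniques** In Sect. 2 we prove that deleting an inclusion-wise minimal vertex-stabilizer preserves $\nu(G)$ (Theorem 1), and that a minimum vertex-stabilizer can be computed in polynomial time (Theorem 2).

The idea is as follows. The sets whose deletion preserves $\nu(G)$ are the independent sets of a matroid. Let $W$ be the set of inessential vertices that have an inessential neighbor. An independent set turns out to be a vertex-stabilizer exactly when it spans $W$, so every basis of $W$ is an optimal solution. Section 2 assumes no matroid theory. Its only outside ingredient, needed for the running time, is that a maximum matching can be computed in polynomial time [4]. The correctness of the particular algorithm of [1] follows as a corollary, and so does the case where a given maximum matching must survive (Theorem 3).

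In Sect. 3 we apply the same lemmas to non-negative vertex weights. We obtain a 2-approximation for maximizing the weight that remains (Theorem 4) and a $(\gamma+1)$-approximation for minimizing the weight deleted (Theorem 5), where $\gamma$ is the size of the Tutte-set. These factors were obtained in [1] by rounding a linear program with exponentially many constraints, whereas our algorithms are combinatorial.

The theorems are numbered as in [1]. We do not revisit that paper's results on hardness, on integrality gaps, or on a prescribed set of essential vertices.

**Related works** In [1], Theorem 1 is proved by a case analysis using fractional vertex covers and the intersection of an augmenting path with a flower. Theorem 2 then requires the Edmonds–Gallai decomposition, a lower bound adapted from the work of Bock et al. [3] on edge deletion, and an iterative construction of a half-integral vertex cover. None of these steps is needed here. Ito et al. [8] obtained polynomial-time solvability independently. As we recall it, their proof also rests on the Edmonds–Gallai decomposition, but we have not been able to consult its text.

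Later proofs cover more general games, which we do not treat. Koh and Sanità [10] allow edge weights, and work with basic optimal fractional matchings having the fewest odd cycles. Sanità and Verberk [12] simplify the lower bound of [10] and extend it to capacity reductions, using the circuits of the fractional matching polytope. Gerstbrein et al. [7] show that vertex deletion becomes NP-hard in the presence of capacities.

Our tools are classical. The matroid above is the dual of the matching matroid of Edmonds and Fulkerson [6], and Proposition 1 and Lemma 1 are the standard exchange argument for it. The fact that adjacent inessential vertices can replace one another, used in Lemma 2, underlies a well-known proof of Gallai's lemma. The inclusion behind Theorem 1 is a relative of the stability lemma of matching theory. For both, see Lovász and Plummer [11, Chap. 3]. Our contribution is the observation that vertex stabilization is a spanning problem in this matroid, which we have not seen in the literature.

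## 2 Minimum cardinality vertex-stabilizers

We begin with the structural statement. Throughout, "minimal" and "maximal" refer to inclusion.

**Theorem 1** *If $S$ is a minimal vertex-stabilizer of a graph $G$, then $\nu(G\setminus S)=\nu(G)$.*

We write $A+u$ for $A\cup\{u\}$ and $A-u$ for $A\setminus\{u\}$. For a matching $M$, let $X(M)$ be the set of vertices of $G$ that it exposes. Call $A\subseteq V$ *free* if some maximum matching of $G$ exposes all of $A$, or equivalently if $\nu(G\setminus A)=\nu(G)$.

Subsets of free sets are free, and $\{u\}$ is free exactly when $u$ is inessential. A free set contains no two adjacent vertices, since the edge between them would enlarge a maximum matching. Finally, if $A$ is free and $u\notin A$, then by definition

$$u \text{ is inessential in } G\setminus A \iff A+u \text{ is free}. \tag{1}$$

The next proposition is our only argument with alternating paths.

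**Proposition 1** *Let $N$ be a maximum matching of $G$, and let $M$ be any matching of $G$. There is an injection $\varphi:X(N)\to X(M)$, fixing each vertex of $X(N)\cap X(M)$, such that for every $u\in X(N)$ there are matchings $N'$ and $M'$ with $|N'|=|N|$, $|M'|=|M|$ and*

$$X(N')=X(N)-u+\varphi(u),\qquad X(M')=X(M)-\varphi(u)+u. \tag{2}$$

*Proof* Let $u\in X(N)$. If $u\in X(M)$, take $\varphi(u)=u$, $N'=N$ and $M'=M$. Otherwise $u$ is an end of a path $P$ that is a component of the symmetric difference $M\Delta N$, and the first edge of $P$ is in $M$. Let $z$ be the other end. The last edge of $P$ is in $N$, or else $N\Delta P$ would be a matching larger than $N$. Hence $z\in X(M)\setminus X(N)$. Take $\varphi(u)=z$, $N'=N\Delta P$ and $M'=M\Delta P$. The map is injective because $z$ is not one of the fixed vertices, and $z$ determines $P$ and therefore $u$. □

*Proof of Theorem 1* Let $A$ be a maximal free subset of $S$. We claim that every inessential vertex $u$ of $G\setminus A$ is an inessential vertex of $G\setminus S$. Given this, $G\setminus A$ is stable because $G\setminus S$ is. Minimality then gives $S=A$, so $S$ is free.

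To prove the claim, let $M$ be a maximum matching of $G\setminus S$. By (1), some maximum matching $N$ of $G$ exposes $A+u$. Apply Proposition 1 and put $z=\varphi(u)$. Since $\varphi$ is injective and fixes each vertex of $A$, we have $z\notin A$. Both $A+u$ and $A+z$ are free, as witnessed by $N$ and $N'$, so the maximality of $A$ gives $u,z\notin S$. By (2), $M'$ exposes $S+u$. As $|M'|=|M|$, it is a maximum matching of $G\setminus S$ that exposes $u$. □

We may now restrict attention to free sets. The first lemma says that they form a matroid, and the second says which of them are vertex-stabilizers.

**Lemma 1** (cf. [6]) *If $A$ and $F$ are free and $|A|<|F|$, then $A+u$ is free for some $u\in F\setminus A$.*

*Proof* Apply Proposition 1 to maximum matchings $M$ and $N$ that expose $A$ and $F$, respectively. By injectivity, some $u\in F$ has $\varphi(u)\notin A$. Then $u\notin A$, since $\varphi$ fixes each vertex of $A\cap F$. The maximum matching $M'$ exposes $A+u$. □

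Recall that $W$ is the set of inessential vertices of $G$ that have an inessential neighbor.

**Lemma 2** *A free set $A$ is a vertex-stabilizer if and only if there is no $u\in W\setminus A$ for which $A+u$ is free.*

*Proof* Suppose that $G\setminus A$ has adjacent inessential vertices $u$ and $v$. By (1), $A+u$ and $A+v$ are free. In particular, $u$ and $v$ are inessential in $G$, so $u\in W\setminus A$.

Conversely, suppose that $A+u$ is free with $u\in W\setminus A$, and let $v$ be any inessential neighbor of $u$ in $G$. Using Lemma 1 repeatedly, enlarge $\{v\}$ with vertices of $A+u$ to a free set $F$ of size $|A|+1$. Since $v\in F$, its neighbor $u$ is not in $F$. Thus $F\subseteq A+v$, and comparing sizes gives $v\notin A$ and $F=A+v$. By (1), both $u$ and $v$ are inessential in $G\setminus A$, so this graph is not stable. □

**Algorithm 1**

1. Find the inessential vertices by testing whether $\nu(G\setminus\{v\})=\nu(G)$ for each $v\in V$, and form $W$. Set $S:=\emptyset$.
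2. For each $u\in W$, in any order: **if** $\nu(G\setminus(S+u))=\nu(G)$ **then** set $S:=S+u$.
3. Return $S$.

**Theorem 2** *For every graph $G$, Algorithm 1 returns a vertex-stabilizer of minimum cardinality. It runs in polynomial time, using at most $2|V|+1$ maximum matching computations.*

*Proof* The running time is clear. The output $S$ is a maximal free subset of $W$, since a superset of a non-free set is not free. By Lemma 2, $S$ is a vertex-stabilizer.

Let $T$ be a minimum vertex-stabilizer. It is free by Theorem 1. If $|T|<|S|$, then Lemma 1 gives $u\in S\setminus T\subseteq W\setminus T$ with $T+u$ free, contradicting Lemma 2. □

This completes the proof of the main result. The argument applies to every maximal free subset of $W$, and in particular to a largest one. We therefore also obtain the following.

**Corollary 1** *If $M$ maximizes $|X(M)\cap W|$ among the maximum matchings of $G$, then $X(M)\cap W$ is a minimum vertex-stabilizer.*

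Corollary 1 is the correctness of the algorithm in [1]. Let $B$ be the set of inessential vertices, so that $B\setminus W$ consists of the isolated vertices of $G[B]$. That algorithm takes a maximum matching $M$ covering as much of $B\setminus W$ as possible, and deletes the exposed vertices in the non-singleton components of $G[B]$. These form the set $X(M)\cap W$. Every maximum matching exposes the same number of vertices, all of them in $B$, so this choice of $M$ is exactly the one in Corollary 1. Such a matching can be found in polynomial time: take any maximum matching of $G\setminus S$, where $S$ is the output of Algorithm 1.

An even simpler rule is also optimal: *while the current graph has two adjacent inessential vertices, delete either one.* By (1), the deleted vertices always form a free subset of $W$. By Lemma 2, this subset is maximal when the rule stops.

### 2.1 When a maximum matching is prescribed

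Suppose now that the deals of a given maximum matching $M$ must be kept. An *$M$-vertex-stabilizer* is a vertex-stabilizer contained in $X(M)$.

**Theorem 3** *Let $M$ be a maximum matching of $G$, and let $Z$ be the set of all $z\in X(M)$ for which $X(M)-z$ is not a vertex-stabilizer. A set $S\subseteq X(M)$ is a vertex-stabilizer if and only if $Z\subseteq S$. In particular, $Z$ is the unique minimum $M$-vertex-stabilizer, and it can be computed in polynomial time.*

*Proof* By Lemma 2, if a free set is not a vertex-stabilizer, then none of its subsets is. So if some $z\in Z$ is missing from $S$, then $S\subseteq X(M)-z$ is not a vertex-stabilizer.

Conversely, suppose that $S$ is not a vertex-stabilizer. By Lemma 2, $S+u$ is free for some $u\in W\setminus S$. Using Lemma 1, enlarge $S+u$ with vertices of $X(M)$ to a free set $F$ of size $|X(M)|$. Then $F-u=X(M)-z$ for some $z\in X(M)\setminus S$. Lemma 2 applied to $F-u$ shows that $z\in Z$.

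Finally, computing $Z$ takes $|X(M)|$ stability tests, each using at most $|V|+1$ maximum matching computations. □

## 3 The weighted case

Now give each vertex $v$ a rational weight $w_v\ge0$. The *max-weight* problem asks for a vertex-stabilizer $S$ maximizing $w(V\setminus S)$, and the *min-weight* problem for one minimizing $w(S)$. Both are NP-hard [1, 8]. Since the weights are non-negative, both have an optimal solution that is minimal, and hence free by Theorem 1.

### 3.1 Approximating the max-weight problem

**Theorem 4** *For non-negative vertex weights, the max-weight problem has a combinatorial polynomial-time 2-approximation algorithm.*

*Proof* Let $S_1\subseteq W$ be the output of Algorithm 1. Let $S_2$ minimize $w(S_2\cap W)$ among the sets $X(M)$ with $M$ a maximum matching. By Lemma 1, these sets are the bases of a matroid whose independent sets can be recognized in polynomial time. The greedy algorithm finds a minimum-weight basis of any matroid [5], so it finds $S_2$ when vertices outside $W$ are given weight zero. The graph $G\setminus S_2$ has a perfect matching and is therefore stable. We return the better of $S_1$ and $S_2$.

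Let $T$ be a free optimal solution, and let $N$ be a maximum matching exposing it. Lemma 2 gives $X(N)\cap W\subseteq T$, and hence $w(S_2\cap W)\le w(T\cap W)$. Therefore

$$w(V\setminus S_1)+w(V\setminus S_2)\ \ge\ w(V\setminus W)+w(W\setminus T)\ \ge\ w(V\setminus T).$$

One of the two terms on the left is thus at least half the optimum. □

### 3.2 Approximating the min-weight problem

As before, $B$ is the set of inessential vertices. The *Tutte-set* consists of the vertices outside $B$ that have a neighbor in $B$. Let $\gamma$ be its size, and let $d=|V|-2\nu(G)$, the size of a largest free set. We use one part of the Edmonds–Gallai theorem [11, Sect. 3.2]: *the graph $G[B]$ has exactly $d+\gamma$ components.*

Following [1], choose a cheapest vertex in each component of $G[B]$, and let $R$ be the set of these $d+\gamma$ representatives. Repeating the second half of the proof of Lemma 2 along a path gives the following, for any $u$ and $v$ in the same component of $G[B]$:

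$$u\notin A \text{ and } A+u \text{ is free}\quad\Longrightarrow\quad v\notin A \text{ and } A+v \text{ is free}. \tag{3}$$

**Lemma 3** *The set $R$ contains a free set of size $d$, and it contains a free optimal solution of the min-weight problem.*

*Proof* By (3), replacing a vertex $t$ of a free set $T$ by its representative $r$ gives a free set $T'=T-t+r$ of the same size and no greater weight. Doing this for each vertex of a free set of size $d$ proves the first claim.

For the second, it suffices to show that $T'$ is a vertex-stabilizer whenever $T$ is. If $T'$ is not, then $T'+u$ is free for some $u\in W\setminus T'$. Use (3) to replace $r$ by $t$ in $T'+u$. This shows that $u\neq t$, so that $u\notin T$, and that $T+u$ is free. By Lemma 2, $T$ is not a vertex-stabilizer either. □

The algorithm below is the weight-reduction scheme of Bar-Yehuda and Even [2], applied to small sets that the solution of Lemma 3 must meet.

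**Algorithm 2**

1. Set $c_v:=w_v$ for all $v\in R$.
2. Compute a maximal free subset $A$ of $\{v\in R:c_v=0\}$. **If** $A$ is a vertex-stabilizer **then** return $A$.
3. Find $u\in W\cap R$ and a set $Y$ with $A\subseteq Y\subseteq R-u$, such that $Y+u$ is free and has size $d$. Set $K:=\{z\in R\setminus Y: Y+z\text{ is free}\}$.
4. Subtract $\varepsilon:=\min_{z\in K}c_z$ from $c_z$ for every $z\in K$, and go to step 2.

**Theorem 5** *For non-negative vertex weights, Algorithm 2 is a polynomial-time $(\gamma+1)$-approximation algorithm for the min-weight problem.*

*Proof* In step 3, Lemma 2 provides $u\in W\setminus A$ with $A+u$ free. Since $W$ is a union of components of $G[B]$, by (3) we may take $u\in R$. By Lemmas 1 and 3, $A+u$ extends greedily within $R$ to a free set $Y+u$ of size $d$. We have $u\in K$ and $|K|\le |R|-|Y|=\gamma+1$.

For each $z\in K$, the set $A+z$ is free and $z\notin A$, so $c_z>0$ by the maximality of $A$. Each execution of step 4 therefore creates a new zero of $c$. Hence there are at most $|R|$ such executions, and the running time is polynomial.

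Let $T\subseteq R$ be a free optimal solution. We claim that $T$ meets every set $K$ produced. Enlarge $T$ with vertices of $Y+u$ to a free set $F$ of size $d$. By Lemma 2, $u$ is not among the added vertices, so $F\subseteq T\cup Y$. By Lemma 1, $Y+z$ is free for some $z\in F\setminus Y$. This vertex lies in $T\cap K$.

Let $K_i$ and $\varepsilon_i$ be the values in the $i$-th execution of step 4. At termination, $c$ is non-negative on $R$ and zero on the output $A$. Hence

$$w(A)=\sum_i\varepsilon_i\,|A\cap K_i|\ \le\ (\gamma+1)\sum_i\varepsilon_i\,|T\cap K_i|\ \le\ (\gamma+1)\,w(T).\qquad\square$$

## References

1. Ahmadian, S., Hosseinzadeh, H., Sanità, L.: Stabilizing network bargaining games by blocking players. Math. Program., Ser. B (2017). doi:10.1007/s10107-017-1177-9
2. Bar-Yehuda, R., Even, S.: A linear-time approximation algorithm for the weighted vertex cover problem. J. Algorithms **2**(2), 198–203 (1981)
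3. Bock, A., Chandrasekaran, K., Könemann, J., Peis, B., Sanità, L.: Finding small stabilizers for unstable graphs. Math. Program. **154**, 173–196 (2015)
4. Edmonds, J.: Paths, trees, and flowers. Can. J. Math. **17**, 449–467 (1965)
5. Edmonds, J.: Matroids and the greedy algorithm. Math. Program. **1**, 127–136 (1971)
6. Edmonds, J., Fulkerson, D.R.: Transversals and matroid partition. J. Res. Natl. Bur. Stand. **69B**, 147–153 (1965)
7. Gerstbrein, M., Sanità, L., Verberk, L.: Stabilization of capacitated matching games. arXiv:2211.12179 (2022)
8. Ito, T., Kakimura, N., Kamiyama, N., Kobayashi, Y., Okamoto, Y.: Efficient stabilization of cooperative matching games. Theor. Comput. Sci. (2017). doi:10.1016/j.tcs.2017.03.020
9. Kleinberg, J., Tardos, É.: Balanced outcomes in social exchange networks. In: Proceedings of STOC, pp. 295–304 (2008)
10. Koh, Z.K., Sanità, L.: Stabilizing weighted graphs. Math. Oper. Res. (2020). doi:10.1287/moor.2019.1034
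11. Lovász, L., Plummer, M.D.: Matching Theory. North-Holland, Amsterdam (1986)
12. Sanità, L., Verberk, L.: Capacitated network bargaining games: stability and structure. arXiv:2311.09904 (2023)
13. Shapley, L.S., Shubik, M.: The assignment game I: the core. Int. J. Game Theory **1**(1), 111–130 (1971)
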